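# Policy refinement across noise distributions: the sharp worst-case accuracy for Lipschitz control systems under diffusive scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy is synthesised for a model with one noise law and must be applied to a plant with another. We determine the best worst-case accuracy exponent of this transfer for systems that run for $N$ steps, with drift of order $N^{-1}$ and noise of order $N^{-1/2}$. The coefficients are Lipschitz in the state. The noise gain is bounded, and it may be controlled and singular. The two noise laws are standardised, have an exponential moment, and agree in their moments up to degree $k\ge2$ but not $k+1$. Put
$$\alpha_k=\frac12-\frac1{(k-1)2^k+2}.$$
For $\alpha<\alpha_k$, every policy can be refined with output error $N^{-\alpha}$ and superpolynomially small probability error. For $\alpha>\alpha_k$, a fixed three-dimensional system has specifications, depending on $N$, that the model satisfies with probability tending to one, while the best probability with which the plant satisfies their $N^{-\alpha}$-expansions tends to zero. The same exponent governs optimal values, uniformly over bounded Lipschitz path-dependent rewards.

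## 1. Introduction

Formal synthesis for a stochastic system starts from a model, and the law of the noise is often its least reliable part. Noise is taken to be Gaussian for convenience, truncated to obtain bounds, or replaced by finitely many values to obtain a model that can be stored. A few moments may survive these changes, but the law does not. One would like to know what happens to the guarantees.

Haesaert, Esmaeil Zadeh Soudjani and Abate [1] developed a framework for such questions over general Markov decision processes (gMDPs). Their $\epsilon,\delta$-approximate simulation relations, based on lifting, allow any abstract strategy to be refined to the concrete model. The output error is $\epsilon$, and the probability error over $N$ steps is $1-(1-\delta)^{N+1}$.

Examples 3–7 of [1] concern changes of noise. If the noises differ by at most $c$ and the dynamics contract by a factor $L$, the output error is proportional to $c/(1-L)$. With sampling period $1/N$, typically $c$ has order $N^{-1/2}$ and $1-L$ has order $N^{-1}$, so this bound diverges. The difficulty lies in the relation itself. Already for an integrator, $\delta$ is bounded away from zero, whatever the value of $\epsilon$ (Proposition 1).

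In this work we show that refinement is nevertheless possible, and we find its exact worst-case exponent. For systems with Lipschitz coefficients and bounded noise gain, and for standardised noise laws with an exponential moment, the exponent is $1/3$ if the laws share exactly two moments, $4/9$ if they share exactly three, and $\alpha_k$ in general. At the level of exponents there is no trade-off between the two errors in the worst case: the probability error jumps from almost zero to almost one at $\alpha_k$.

Two lines of earlier work are close. Strong approximation couples uncontrolled random walks to within a logarithmic error [4], but the coupling looks into the future and cannot be run by a controller. Numerical analysis of stochastic control compares optimal values with their continuous-time limit. For general degenerate problems with non-Gaussian steps it gives orders $1/6$ and $1/4$ for Markovian rewards [6, 7], and about $1/8$ for path-dependent ones [8, 9]. Here we compare two discrete-time models, transfer whole output laws for every strategy, and prove a matching lower bound.

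Section 2 states the problem. Section 3 replaces the relation between states by a probability law for the error, which is hidden from the abstract strategy. Section 4 contains the main results, and Section 5 applies them to Gaussian models and sparse finite abstractions. Appendix A discusses the literature, and Appendix B contains the proofs.

## 2. Refinement across noise distributions: problem setup

### 2.1 Preliminaries and notation

We write $|\cdot|$ for Euclidean and operator norms, and $\le$ for the semidefinite order on symmetric matrices. Total variation distance is the supremum over events of the difference in probability. Output traces carry the metric $\max_{0\le t\le N}|y_t-y'_t|$, and $\mathcal A_\epsilon$ is the set of traces within $\epsilon$ of some trace in $\mathcal A$.

A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. We write $X\lesssim Y$ if $X\le(\log N)^CY$ for some constant $C$ and all large $N$.

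**Definition 1 (Noise laws).** A probability measure $\rho$ on $\mathbb R^m$ is a *standard noise* if it has mean zero and identity covariance, and $\int e^{c|w|}\rho(dw)<\infty$ for some $c>0$. Two such laws *agree to order $k$* if all their mixed moments of degree at most $k$ coincide.

Standard noises are determined by their moments. Two distinct ones therefore have a largest order of agreement $k\ge2$. Set
$$p_k=(k-1)2^k+2,\qquad \alpha_k=\frac12-\frac1{p_k}.$$

### 2.2 gMDP models and control strategies

Let $\mathbb U$ be a Polish space. Throughout, $b:\mathbb R^n\times\mathbb U\to\mathbb R^n$ and $\sigma:\mathbb R^n\times\mathbb U\to\mathbb R^{n\times m}$ are Borel maps that are $C_0$-Lipschitz in $x$, uniformly in $u$. We assume $|\sigma|\le1$, which for a bounded gain amounts to a choice of units. No stability or rank condition is imposed.

For a standard noise $\rho$, let $\mathbf M_\rho$ be the gMDP
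$$x_{t+1}=x_t+N^{-1}b(x_t,u_t)+N^{-1/2}\sigma(x_t,u_t)w_t,\qquad y_t=x_t, \tag{1}$$
with horizon $N$, a given initial state $x_0$, and independent $w_t\sim\rho$.

Control strategies may use memory and randomisation, as in [1, Def. 4]. Without changing the law of the execution, we write $u_t$ as a Borel function of $x_0,\dots,x_t$ and an independent random seed.

### 2.3 Strategy refinement: problem statement

**Definition 2 (Refinement).** Write $\tilde{\mathbf M}\sqsubseteq_\epsilon^\gamma\mathbf M$ if, for every strategy $\tilde{\mathbf C}$ of $\tilde{\mathbf M}$, there are a strategy $\mathbf C$ of $\mathbf M$ and a coupling of their output traces such that
$$\mathbb P\Big(\max_{t\le N}|y_t-\tilde y_t|>\epsilon\Big)\le\gamma .$$

This implies the conclusion of [1, Thm. 3]. In particular,
$$\mathbb P_{\mathbf C\times\mathbf M}(\mathcal A_\epsilon)\ge \mathbb P_{\tilde{\mathbf C}\times\tilde{\mathbf M}}(\mathcal A)-\gamma$$
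for every Borel specification $\mathcal A$. By gluing couplings, refinements compose and their errors add.

We ask how small $\epsilon$ and $\gamma$ can be in $\mathbf M_{\tilde\rho}\sqsubseteq_\epsilon^\gamma\mathbf M_\rho$.

## 3. Similarity based on a hidden error

### 3.1 Motivation: the limits of lifting

Recall from [1, Def. 9] that $\tilde{\mathbf M}\preceq_\epsilon^\delta\mathbf M$ requires a relation between states whose outputs are $\epsilon$-close. From every related pair, every abstract input must be matched so that the successors can be coupled inside the relation with probability at least $1-\delta$. The initial laws must admit such a coupling as well.

**Proposition 1.** *Let $\mathbf M_\rho$ be the scalar integrator, with $b=0$ and $\sigma=1$, and let $\epsilon$ be finite.*

*(a) If $\mathbf M_{\tilde\rho}\preceq_\epsilon^\delta\mathbf M_\rho$, then $\delta\ge\sup|F-\tilde F|$, where $F,\tilde F$ are the distribution functions of $\rho,\tilde\rho$.*

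*(b) Let $\rho$ be atomless, and let $\tilde{\mathbf M}$ be any gMDP with at most $d$ successors per state–input pair. If $\tilde{\mathbf M}\preceq_\epsilon^\delta\mathbf M_\rho$, then $\delta\ge1/(2d)$.*

A relation must be preserved even from its most extreme pair. We avoid this requirement by prescribing the distribution of the error instead of its range alone.

### 3.2 Buffers

The refined controller will turn concrete noise $w_t$ into abstract noise $\tilde w_t$. It keeps the running sum of $\sigma_t(w_t-\tilde w_t)$ in a variable that the abstract strategy does not see.

**Definition 3 ($R,\delta$-buffer).** A buffer from $\rho$ to $\tilde\rho$ is a Borel family of probability densities $\nu_t(\cdot\mid H_t)$ on $\mathbb R^n$, $0\le t\le N$, indexed by histories $H_t=(\sigma_s,\tilde w_s)_{s<t}$. It is an *$R,\delta$-buffer* if:

1. every density vanishes outside the ball of radius $R$;
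2. whenever the $\tilde w_t$ are independent with law $\tilde\rho$, and each $\sigma_t$ is a Borel function of $\tilde w_0,\dots,\tilde w_{t-1}$ with $|\sigma_t|\le1$, we have for all $t<N$
$$\frac12\,\mathbb E\,\Big\|\int\nu_t(\cdot-\sigma_tw\mid H_t)\,\rho(dw)-\int\nu_{t+1}(\cdot-\sigma_t\tilde w\mid H_t,\sigma_t,\tilde w)\,\tilde\rho(d\tilde w)\Big\|_{L^1}\le\delta. \tag{2}$$

### 3.3 Controller refinement via buffers

**Algorithm 1 (Refinement of $\tilde{\mathbf C}$).** Set $\hat x_0=x_0$, and draw $e_0\sim\nu_0$ and the seed of $\tilde{\mathbf C}$ independently. For $t=0,\dots,N-1$, with $H_t=(\sigma_s,\hat w_s)_{s<t}$:

1. Obtain $u_t$ by applying $\tilde{\mathbf C}$ to $\hat x_0,\dots,\hat x_t$. Apply $u_t$ to $\mathbf M_\rho$, and put $\sigma_t=\sigma(\hat x_t,u_t)$.
2. Observe $x_{t+1}$, and draw $w_t$ from the conditional law of the noise in (1) given $(x_t,u_t,x_{t+1})$.
3. Put $\zeta=e_t+\sigma_tw_t$. Draw $\hat w_t$ from the normalisation of the measure
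$$\nu_{t+1}(\zeta-\sigma_t\tilde w\mid H_t,\sigma_t,\tilde w)\,\tilde\rho(d\tilde w),$$
or from $\tilde\rho$ if this measure cannot be normalised.
4. Put $e_{t+1}=\zeta-\sigma_t\hat w_t$, and update $\hat x_t$ by (1) with noise $\hat w_t$.

This is a control strategy for $\mathbf M_\rho$. By step 2, the joint law is the same as if $w_t\sim\rho$ were drawn independently of the past and then observed.

**Theorem 2 (Refined noise).** *Run Algorithm 1 with an $R,\delta$-buffer. Conditionally on the seed, the law of $(\hat w_t)_{t<N}$ is within total variation $N\delta$ of $\tilde\rho^{\otimes N}$. Moreover,*
$$e_t-e_0=\sum_{s<t}\sigma_s(w_s-\hat w_s),\qquad \mathbb P\Big(\max_{t\le N}|e_t|>R\Big)\le N^2\delta.$$

## 4. The sharp accuracy of refinement

### 4.1 Construction of small buffers

Let $\Lambda,\tilde\Lambda$ be the cumulant generating functions of $\rho,\tilde\rho$. Suppose the Laplace transform of $\nu_t$ is a fixed Gaussian factor times $\exp D_t(\xi)$, and put $z_t=\sigma_t^{\top}\xi$. Formally, the two terms in (2) coincide if
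$$D_{t+1}=D_t+\Lambda(z_t)-\tilde\Lambda(z_t+\beta_t)+\beta_t\cdot\tilde w_t,\qquad D_0=0. \tag{3}$$
Here the *correction* $\beta_t(\xi)$ vanishes at $\xi=0$ and is chosen before $\tilde w_t$ is known. It is otherwise free.

For a buffer of radius about $\ell$, the coefficients of degree $j$ in $D_t$ should stay of order $\ell^j$. With $\beta=0$ this lasts for $\ell^{k+1}$ steps. Since $\tilde\Lambda(z+\beta)\approx\tilde\Lambda(z)+\beta\cdot z$, a correction can exchange a drift of degree $j$ for a centred fluctuation of degree $j-1$. Each exchange squares the lifetime, measured in units of $\ell^2$ steps. After $k$ exchanges the lifetime is $\ell^2(\ell^{k-1})^{2^k}=\ell^{p_k}$.

The obstacle is that only multiples of $z_t$ can be cancelled at time $t$, and the strategy can turn $\sigma_t$ away from the accumulated error. Lemma 8 in Appendix B overcomes this and leads to the following result.

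**Theorem 3 (Existence of buffers).** *Let standard noises $\rho,\tilde\rho$ agree to order $k\ge2$, and let $\eta,A>0$. For all large $N$ there is an $R,\delta$-buffer from $\rho$ to $\tilde\rho$ with $R=N^{1/p_k+\eta}$ and $\delta=N^{-A}$.*

### 4.2 Controller refinement

**Theorem 4 (Refinement across noise laws).** *Let $b,\sigma$ be as in Section 2.2, and let standard noises $\rho,\tilde\rho$ agree to order $k\ge2$. For every $\alpha<\alpha_k$, every $A>0$ and all $N\ge N_0$,*
$$\mathbf M_{\tilde\rho}\sqsubseteq_\epsilon^\gamma\mathbf M_\rho,\qquad \epsilon=N^{-\alpha},\quad\gamma=N^{-A}.$$
*The threshold $N_0$ depends only on $n,m,C_0,\rho,\tilde\rho,k,\alpha,A$. The refinement is Algorithm 1, with one buffer for all strategies and all such $b,\sigma$.*

The hypotheses are symmetric in the two noises, so refinement holds in both directions.

### 4.3 Optimality and properties

For a unit vector $v\in\mathbb R^m$, consider the system
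$$n=3,\quad x_0=0,\quad b=0,\quad \mathbb U=[-1,1]^2,\quad \sigma(u)=\tfrac12(1,u^1,u^2)^{\top}v^{\top}. \tag{4}$$

**Theorem 5 (Optimality).** *Let standard noises $\rho,\tilde\rho$ agree to order $k\ge2$ but not to order $k+1$. Choose $v$ so that $(v\cdot w)^{k+1}$ has different means under the two laws, and consider system (4). For every $\alpha>\alpha_k$ there are compact sets of traces $\mathcal A^N$ and strategies $\tilde{\mathbf C}^N$ such that, with $\epsilon=N^{-\alpha}$ and $N\to\infty$,*
$$\mathbb P_{\tilde{\mathbf C}^N\times\mathbf M_{\tilde\rho}}(\mathcal A^N)\to1,\qquad \sup_{\mathbf C}\mathbb P_{\mathbf C\times\mathbf M_\rho}(\mathcal A^N_\epsilon)\to0 .$$

Such a vector $v$ exists by polarisation. The supremum ranges over all concrete strategies, so the obstruction applies to every method of refinement.

For a reward $\Phi$ on traces, put $V_\rho(\Phi)=\sup_{\mathbf C}\mathbb E_{\mathbf C\times\mathbf M_\rho}\Phi$.

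**Corollary 6 (Optimal values).** *Under the hypotheses of Theorem 4,*
$$\sup_\Phi|V_\rho(\Phi)-V_{\tilde\rho}(\Phi)|\le N^{-\alpha_k+o(1)},$$
*where $\Phi$ ranges over the $1$-Lipschitz functions of the trace with values in $[0,1]$. In the setting of Theorem 5, the supremum equals $N^{-\alpha_k+o(1)}$.*

## 5. Case studies

### 5.1 Gaussian models

Let one of the two noises be a scalar standard Gaussian. Theorems 4 and 5 give the following worst-case exponents, in either direction of refinement.

| Other noise | $k$ | $\alpha_k$ |
|---|---|---|
| Standardised Poisson count | 2 | $1/3$ |
| Fair sign, or standardised uniform | 3 | $4/9$ |
| Values $0,\pm\sqrt3$ with weights $2/3,1/6,1/6$ | 5 | $32/65$ |

In particular, no fixed non-Gaussian standard noise reproduces all controlled Gaussian models at order $1/2$, although [4] attains this order, up to a logarithm, for the uncontrolled integrator.

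### 5.2 Sparse finite abstractions

**Corollary 7.** *Let $b,\sigma$ be as in Section 2.2, with $b$ bounded and $\mathbb U$ finite, and let $\rho$ be a standard noise. For every $\alpha<1/2$ there is a constant $d$ with the following property. For every $A>0$ and all large $N$, there is a finite MDP with polynomially many states in $N$, and at most $d$ successors per state–input pair, that is related to $\mathbf M_\rho$ in both directions by $\sqsubseteq_\epsilon^\gamma$, with $\epsilon=N^{-\alpha}$ and $\gamma=N^{-A}$.*

For Gaussian noise and $\alpha<4/9$, one can take $d=2^m$. By Proposition 1(b), certifying a probability error of at most $1/2$ through [1, Thm. 3] requires $d$ to grow at least linearly in $N$, even for the Gaussian integrator.

## 6. Conclusions

For the systems and noises of Section 2, the number of matching moments determines the worst-case accuracy exponent of policy refinement. The exponent is approached by an online interface that uses the abstract strategy as a black box, and no concrete strategy can improve on it for system (4).

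The results are asymptotic, and the constants have not been optimised. They leave open the behaviour at $\alpha=\alpha_k$. Particular systems, or rewards that do not depend on $N$, may admit faster rates.

## Appendix A. Connections to the literature

**Simulation relations.** The relations of [1] were developed further for temporal logic in [2], and their couplings were optimised in [3]. Proposition 1 applies to every choice of coupling.

Relating an abstract state to a distribution of concrete states goes back to Segala's probabilistic forward simulations [11] and to intertwining of Markov kernels [12]. Step 3 of Algorithm 1 is the sample-path construction of Diaconis and Fill [13]. Theorem 2 is an approximate form of that idea. The new results are the construction of small buffers and the lower bound.

**Strong approximation.** The coupling in [4] has no causality constraint. Bartl et al. [5] prove a Donsker theorem for an adapted distance that allows a small delay of information. They also show that strictly bicausal couplings admit no such theorem, which parallels Proposition 1. Theorems 2 and 3 allow no delay, and they control the sums $\sum\sigma_t(w_t-\hat w_t)$ for adaptively chosen, possibly singular matrices.

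**Approximation of control problems.** Krylov [6] obtains order $1/6$ for Lipschitz terminal rewards in the degenerate nonlinear central limit theorem, and order $1/4$ when third moments vanish. Order $1/4$ for controlled diffusions and their moment-matching schemes is obtained in [7]. Path-dependent problems are treated by strong invariance principles in [8, 9]. These works compare with continuous time and do not need exponential moments. Changes of the noise law in discretised problems are also studied in [10]. Our Gaussian smoothing, and the evaluation of $\sigma_t$ at the abstract state, play the roles of Krylov's mollification and shaking of coefficients.

**Tools.** Lemma 8 borrows determinant doubling and online leverage scores from [14, 15]. Inequality (8) is a standard persistent-excitation estimate; compare [16]. The densities in B.3 are Edgeworth-type expansions, and B.5 uses the classical Appell polynomial martingales of a random walk.

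## Appendix B. Proofs of theorems and corollaries

We use the following consequence of Bernstein's inequality. If martingale differences $X_s$ satisfy $\mathbb E[e^{|X_s|/c_s}\mid\mathcal F_s]\le2$ for deterministic $c_s$, then, outside an event of negligible probability,
$$\Big|\sum_sX_s\Big|\le(\log N)^2\Big(\sum_sc_s^2\Big)^{1/2}. \tag{5}$$
When a predictable coefficient obeys its bound only outside a negligible event, we apply (5) after setting it to zero wherever the bound fails. Union bounds always range over polynomially many events.

### B.1 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Measure concrete states and outputs in units of $N^{-1/2}$. An empty relation forces $\delta\ge1$, so assume that the relation is nonempty.

(a) The differences $x-\tilde x$ over related pairs are bounded. Take a pair within $\eta$ of their supremum. Under its lifting, $w\le\tilde w+\eta$ with probability at least $1-\delta$. Hence $\tilde F(c)\le F(c+\eta)+\delta$ for all $c$. Let $\eta\downarrow0$. The infimum gives the reverse inequality.

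(b) For an abstract state $s$ with related concrete states, let $x^-(s)$ and $x^+(s)$ be their infimum and supremum. Put $W=\sup_s(x^+(s)-x^-(s))<\infty$. Choose $s$ and two states $x\le x'$ related to it with $x'-x>W-\eta$, and fix an abstract input. For the abstract successor $s'$, put $c=x^-(s')-x$, with $c=0$ if $s'$ has no related state.

The lifting at $(s,x)$ gives $w\ge c$ with probability at least $1-\delta$. The lifting at $(s,x')$ gives $w\le c+\eta$ with the same probability. Some value $c_0$ of $c$ has probability at least $1/d$, so
$$\rho([c_0,c_0+\eta])\ge\mathbb P(c\le c_0)-\mathbb P(c<c_0)-2\delta\ge 1/d-2\delta.$$
As $\eta\downarrow0$, the left side tends to zero uniformly in $c_0$. ∎

*Proof of Theorem 2.* Condition on the seed. Then $\sigma_t$ is a Borel function of $\hat w_{<t}$, and one pass through the algorithm acts on $(\hat w_{<t},e_t)$ as a Markov kernel. Let $\Pi_t$ be the law under which $\hat w_{<t}\sim\tilde\rho^{\otimes t}$ and $e_t\sim\nu_t(\cdot\mid H_t)$.

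Starting from $\Pi_t$, the conditional density of $\zeta$ is the first integral in (2). If it were the second integral, steps 3 and 4 would produce exactly $\Pi_{t+1}$, by Bayes' rule. So the kernel maps $\Pi_t$ to within $\delta$ of $\Pi_{t+1}$.

Kernels contract total variation, so the actual law at time $t$ is within $t\delta$ of $\Pi_t$. This proves the first claim and gives $\mathbb P(|e_t|>R)\le t\delta$. Sum over $t$. The formula for $e_t-e_0$ follows from step 4. ∎

### B.2 Choice of the corrections

Fix $K\ge k+1$ and put $\ell=\lceil N^{1/p_k}\rceil$. Let $\mathcal P$ be the algebra of real polynomials in $\xi\in\mathbb R^n$ in which terms of degree above $K$ are discarded. Write $p=\sum_jp_{(j)}$ for the homogeneous decomposition. The *order* of $p$ is its lowest degree. The norm
$$\|p\|=\sum_{j=0}^K\ell^{-j}\max_{|\xi|=1}|p_{(j)}(\xi)|$$
is submultiplicative and satisfies $\|\nabla p\|\le C\ell\|p\|$. For vectors of polynomials we take the largest norm of a component.

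Formal power series can be evaluated at elements of positive order, so (3) makes sense in $\mathcal P$. In B.2, constants depend only on $n,m,k,K,\rho,\tilde\rho$. Put
$$\tau_i=\ell^{\,2+(k-1)2^i},\qquad\text{so that}\qquad \tau_0=\ell^{k+1},\quad\tau_{i+1}=\tau_i^2/\ell^2,\quad\tau_k\ge N.$$

**Lemma 8.** *For $0\le i\le k$ there is a Borel rule $\mathsf R_i$ that computes $\beta_t\in\mathcal P^m$, of order at least $k+1-i$, from $H_t$ and $\sigma_t$, and has the following property.*

*Let $(\mathcal F_t)$ be any filtration. Suppose $\sigma_t$ is $\mathcal F_t$-measurable with $|\sigma_t|\le1$, and $\tilde w_t\sim\tilde\rho$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Then, outside an event of negligible probability, the solution of (3) satisfies*
$$\max_{t\le\tau_i}\|D_t\|\lesssim1,\qquad\max_{t<\tau_i}\|\beta_t\|\lesssim\ell^{-2}.$$
*All estimates are uniform over such sequences.*

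*Proof.* For $i=0$ take $\beta_t=0$. Since $\|z_t\|\le1/\ell$ and the cumulants agree up to degree $k$, every increment in (3) has norm at most $C\ell^{-k-1}$.

Suppose $\mathsf R_i$ exists, with $i<k$. Write $\tau=\tau_i$, $\tau'=\tau_{i+1}$, $j_0=k+1-i\ge2$ and $\Sigma_t=\sigma_t\sigma_t^{\top}$. We construct $\mathsf R_{i+1}$.

**Step 1: sorting the time steps.** Use $J=\lceil\log_2\tau'\rceil$ queues. Each time step is offered to the queues in turn until one accepts it. A queue divides the steps offered to it into consecutive *blocks* of $\tau$ steps. Within a block put
$$\Gamma_t=I/\tau'+\sum_{s\le t}\Sigma_s,$$
where the sum runs over the steps offered in that block. The queue accepts $t$ if
$$\operatorname{tr}(\Gamma_t^{-1}\Sigma_t)\le\lambda/\tau,\qquad\lambda=2n\log(1+\tau\tau').$$

We have $\operatorname{tr}(\Gamma_t^{-1}\Sigma_t)\le\log\det\Gamma_t-\log\det(\Gamma_t-\Sigma_t)$. These traces therefore sum to at most $\lambda/2$ over a block, and at most $\tau/2$ steps per block are rejected. If $n_c$ steps are offered to queue $c$, then $n_{c+1}\le(n_c+\tau)/2$. Hence $n_{J+1}-\tau\le2^{-J}(\tau'-\tau)<1$, and at most $\tau$ steps are rejected by all queues.

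Group the accepted steps of each block into *batches* according to the value of $\lfloor\log_2\det\Gamma_t\rfloor$. There are $\lesssim1$ batches per block. If $t_0$ is the first step of a batch, then $\Gamma_t\le2\Gamma_{t_0}$ throughout that batch. Every step of the batch therefore satisfies
$$\Sigma_t\le\frac\lambda\tau\Gamma_t\le Q:=\frac{2\lambda}{\tau}\Gamma_{t_0}\le4\lambda I.$$
The steps rejected by all queues form one further batch, with $Q=I$. Thus every step belongs to exactly one batch, and every batch has at most $\tau$ steps.

**Step 2: the rule.** Each batch runs its own copy of $\mathsf R_i$ on the matrices $Q^{-1/2}\sigma_t$. Substitute $Q^{1/2}\xi$ for the variable of that copy, and call the resulting correction $\beta_t^\circ$. Under this substitution the linear form $z_t$ of the copy becomes $\sigma_t^\top\xi$. Put $\|p\|_Q=\|p(Q^{-1/2}\,\cdot)\|$.

Each queue also keeps a polynomial $r$, its *reservoir*, which is initially zero. At every step offered to the queue, replace $r(\xi)$ by $r(\xi-\Sigma_t\xi/\tau)$. The amount removed is $z_t\cdot q$, where
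$$q=\frac1\tau\,\sigma_t^{\top}\int_0^1(\nabla r)(\xi-s\Sigma_t\xi/\tau)\,ds .$$
Let $q_t$ be the sum of these vectors over the queues to which $t$ is offered, and define
$$\beta_t=\beta_t^\circ+q_t.$$
The increment in (3) then equals $g_t-z_t\cdot q_t+h_t$, where, with $y_t=z_t+\beta_t^\circ$,
$$
\begin{aligned}
g_t&=\big[\Lambda(z_t)-\tilde\Lambda(y_t)+\beta_t^\circ\cdot\tilde w_t\big]-q_t\cdot\big(\nabla\tilde\Lambda(y_t)-z_t\big),\\
h_t&=q_t\cdot\tilde w_t-\big[\tilde\Lambda(y_t+q_t)-\tilde\Lambda(y_t)-q_t\cdot\nabla\tilde\Lambda(y_t)\big].
\end{aligned}
$$
When a block is complete and its last noise has been observed, add to the reservoir the sum of $g_t$ over the steps accepted in that block. Call this sum the *deposit*. At all times,
$$D_t=\sum\text{reservoirs}+\sum_{s<t,\ \text{not yet deposited}}g_s+\sum_{s<t}h_s. \tag{6}$$

The noise is standardised, so $\nabla\tilde\Lambda(y)-y$ has only terms of degree at least two in $y$. As $\beta_t^\circ$ has order at least $j_0\ge2$, the polynomial $\nabla\tilde\Lambda(y_t)-z_t$ has order at least two. By induction on time, $g_t$ and the reservoirs have order at least $j_0$, and $\beta_t$ has order at least $j_0-1$.

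**Step 3: the deposits.** The batch of step $t$ and its matrix $Q$ are determined before $\tilde w_t$ is drawn. The steps of each batch thus occur at stopping times, and the induction hypothesis applies to it, after padding with zero matrices and fresh noise.

Work on the event that every copy satisfies its bounds. Its complement is negligible. In each batch, the partial sums of the square bracket in $g_t$ have $Q$-norm $\lesssim1$. Since $\|z_t\|_Q\le1/\ell$, we also have
$$\|\beta_t^\circ\|_Q\lesssim\ell^{-2},\qquad\|\nabla\tilde\Lambda(y_t)-z_t\|_Q\lesssim\ell^{-2}.$$

Let $\bar r<\infty$ be the largest norm of any reservoir up to time $\tau'$. Then $\|q_t\|\lesssim\bar r\ell/\tau$. For any $p\in\mathcal P$ and $j\ge2$,
$$|p_{(j)}(\xi)|\le\|p\|_Q\,\ell^j(\xi^{\top}Q\xi)^{j/2}\lesssim\|p\|_Q\,\ell^j|\xi|^{j-2}\,\xi^{\top}Q\xi.$$
Apply this to the bracket sums and to $\nabla\tilde\Lambda(y_t)-z_t$, and sum over the at most $\tau$ steps of a block. Its deposit $g$ and its final matrix $\Gamma$ satisfy
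$$|g_{(j)}(\xi)|\le\Theta\,\ell^j|\xi|^{j-2}\,\frac{\xi^{\top}\Gamma\xi}{\tau},\qquad\Theta\lesssim1+\bar r/\ell, \tag{7}$$
with one $\Theta$ for all blocks.

**Step 4: the reservoirs.** Before its deposit, a complete block replaces $r$ by $r\circ\Psi$, where $\Psi$ is a product of the $\tau$ contractions $I-\Sigma_s/\tau$. We claim that
$$|\Psi\xi|^2\le|\xi|^2-\frac1{4\tau}\sum_s\xi^{\top}\Sigma_s\xi. \tag{8}$$
Let $\xi_s$ be the vector on which factor $s$ acts when $\Psi\xi$ is computed, and put $\Delta^2=\tau^{-1}\sum_s|\Sigma_s^{1/2}\xi_s|^2$. Since $0\le\Sigma_s\le I$, expanding the squares gives $|\xi|^2-|\Psi\xi|^2\ge\Delta^2$. Cauchy–Schwarz gives $|\xi_s-\xi|\le\Delta$. The triangle inequality then yields $(\tau^{-1}\sum_s|\Sigma_s^{1/2}\xi|^2)^{1/2}\le2\Delta$, which proves (8).

Suppose that, before a block, $|r_{(j)}(\xi)|\le\mu\ell^j|\xi|^j$ for all $j,\xi$, with $\mu\ge4\Theta$. Only degrees $j\ge2$ occur, and for these $|\Psi\xi|^j\le|\xi|^{j-2}|\Psi\xi|^2$. By (7) and (8), the contraction absorbs the whole deposit except for the contribution of $I/\tau'$ to $\Gamma$. After the block, the same bound therefore holds with $\mu+\Theta/\tau'$ in place of $\mu$.

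Within a block the bound is preserved, and there are at most $\tau'$ blocks. Starting from $\mu=4\Theta$, we obtain
$$\bar r\le5K\Theta\lesssim1+\bar r/\ell.$$
Since $\ell$ grows as a power of $N$, this gives $\bar r\lesssim1$.

**Step 5: conclusion.** Now $\|q_t\|\lesssim\ell/\tau\le\ell^{-2}$, and hence $\|\beta_t\|\lesssim\ell^{-2}$. The first sum in (6) has norm $\lesssim1$. So does the second, by the estimates of Step 3, because it involves at most one open block per queue and the final batch.

The bracket in $h_t$ has norm at most $C\|q_t\|^2$, so these brackets sum to $\lesssim\tau'\ell^2/\tau^2=1$. Finally, apply (5) to each coefficient of $\sum_{s<t}q_s\cdot\tilde w_s$. Outside a negligible event its norm is $\lesssim\sqrt{\tau'}\,\ell/\tau=1$ for all $t\le\tau'$. ∎

### B.3 Proof of Theorem 3

Put $L=\ell N^{\eta/2}$, and choose $K\ge k+1$ with $(K+1)\eta/2>A+1$. Let $\varphi$ be the density of $\mathcal N(0,L^2I)$. For $p\in\mathcal P$ define $f_p=p(-\nabla)\varphi$. Then $\int f_p=p(0)$ and $\|f_p\|_{L^1}\le C\|p\|$. We need two further facts.

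First, suppose $p(0)=1$ and $\|p\|\lesssim1$. Differentiating the Gaussian gives
$$|f_p(e)/\varphi(e)-1|\lesssim N^{-\eta/2}(1+|e|/L)^K.$$
So $f_p$ is positive on the ball $\mathcal B=\{|e|\le L\log N\}$, and the integral of $|f_p|$ outside $\mathcal B$ is negligible. The normalised restriction of $f_p$ to $\mathcal B$ is therefore a probability density at negligible $L^1$-distance from $f_p$.

Second, for all $p\in\mathcal P$ and $\zeta\in\mathbb R^n$,
$$\|f_p(\cdot-\zeta)-f_{p\exp(\xi\cdot\zeta)}\|_{L^1}\le C\|p\|(1+|\zeta|)^{K+1}(\ell/L)^{K+1}, \tag{9}$$
where the product is taken in $\mathcal P$. Indeed, expand $f_{p_{(j)}}(\cdot-\zeta)$ in $\zeta$ up to degree $K-j$. The integral remainder has $L^1$-norm at most $C\|p\|\ell^j|\zeta|^{K+1-j}L^{-K-1}$. Summing over $j$ gives (9).

Define $D_t$ by the rule $\mathsf R_k$, and put $P_t=\exp D_t\in\mathcal P$. As $D_t$ has no constant term, $P_t(0)=1$ and $\|P_t\|\le(1+\|D_t\|)^K$. By (3), for fixed $H_t$ and $\sigma_t$,
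$$\int P_{t+1}\exp(z_t\cdot\tilde w_t)\,\tilde\rho(d\tilde w_t)=P_t\exp\Lambda(z_t)=\int P_t\exp(z_t\cdot w)\,\rho(dw). \tag{10}$$

Let $\bar D$ be the polylogarithmic bound on $\|D_t\|$ from Lemma 8. If $\|D_t\|\le\bar D$, let $\nu_t$ be the normalised restriction of $f_{P_t}$ to $\mathcal B$. Otherwise use that of $\varphi$. For large $N$, the radius of $\mathcal B$ is at most $N^{1/p_k+\eta}$.

It remains to check (2). The event $G_t=\{\|D_t\|\le\bar D,\ \|\beta_t\|\le1\}$ is determined before $\tilde w_t$, and its complement contributes negligibly. On $G_t$ we have $\|P_{t+1}\|\lesssim(1+|\tilde w_t|)^K$.

On $G_t$, replacing $\nu_t,\nu_{t+1}$ by $f_{P_t},f_{P_{t+1}}$ changes (2) negligibly. This follows from the first fact when $\|D_{t+1}\|\le\bar D$, and from Cauchy–Schwarz on the negligible event where that bound fails. After the replacement, (9) and (10) bound the remaining expression by $\lesssim(\ell/L)^{K+1}\le N^{-A-1}$. ∎

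### B.4 Proofs of Theorem 4 and Corollary 7

**Lemma 9.** *Let $x_t$ follow (1), with adapted inputs and with $w_t$ independent of the past. Suppose that, for an adapted process $E_t$,*
$$x'_t=x_0+\sum_{s<t}\big[N^{-1}b(x'_s,u_s)+N^{-1/2}\sigma(x'_s,u_s)w_s\big]+E_t.$$
*For every $\eta>0$, the event $\{\max_t|E_t|\le\epsilon_0,\ \max_t|x_t-x'_t|>N^\eta\epsilon_0\}$ has negligible probability, uniformly in $\epsilon_0>0$ and in the processes $u,E$.*

*Proof.* Put $Z_t=x'_t-x_t-E_t$, and stop it when $|E_t|$ first exceeds $\epsilon_0$. Before that time, $|x'_t-x_t|\le|Z_t|+\epsilon_0$. For $p\ge2$, let $\phi_t$ be the squared $L^p$-norm of the running maximum of the stopped process. The Burkholder–Davis–Gundy and Minkowski inequalities give
$$\phi_t\le C_pN^{-1}\sum_{s<t}(\phi_s+\epsilon_0^2).$$
By Gronwall's inequality, $\phi_N\le C_p'\epsilon_0^2$. Apply Markov's inequality with $p$ arbitrarily large. ∎

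*Proof of Theorem 4.* Choose $\eta>0$ with $3\eta<\alpha_k-\alpha$. Run Algorithm 1 with the buffer of Theorem 3 for $R=N^{1/p_k+\eta}$ and $\delta=N^{-A-3}$.

Lemma 9 applies to $x'=\hat x$, with $E_t=-N^{-1/2}(e_t-e_0)$ and $\epsilon_0=2N^{-\alpha_k+\eta}$. Together with Theorem 2, it gives $\max_t|x_t-\hat x_t|\le N^{-\alpha}$ outside an event of probability $O(N^{-A-1})$.

Given the seed, couple $\hat w$ with an independent identically distributed sequence of law $\tilde\rho$, so that they differ with probability at most $N\delta$. That sequence generates a true execution of $\tilde{\mathbf C}\times\mathbf M_{\tilde\rho}$, which equals $\hat x$ whenever the sequences agree. ∎

*Proof of Corollary 7.* Choose $k$ with $\alpha<\alpha_k$. Tchakaloff's theorem [17] states that a probability measure on $\mathbb R^m$ with finite moments up to degree $k$ shares these moments with one supported on at most $\binom{m+k}{k}$ points. Let $\tilde\rho$ be such a measure for $\rho$, and let $d$ be the size of its support.

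Round every transition of $\mathbf M_{\tilde\rho}$ to the lattice $x_0+N^{-2}\mathbb Z^n$. No path of length $N$ leaves a ball of radius $C\sqrt N$ about $x_0$. Restricting to this ball, with exits replaced by self-loops, gives a finite MDP of polynomial size.

A controller of either model can simulate the other with the same noise and inputs, recovering the noise as in step 2 of Algorithm 1. The accumulated rounding error is at most $\sqrt n/N$. By Lemma 9, the two models refine each other with output error $N^{-1/2}$ and negligible probability error. Compose with Theorem 4, applied at an exponent between $\alpha$ and $\alpha_k$ and with $A+1$ in place of $A$. ∎

### B.5 Proofs of Theorem 5 and Corollary 6

In system (4), the first coordinate is an uncontrolled random walk. The abstract strategy uses the third coordinate to announce the increments of this walk, and the second to record a polynomial statistic of them. A concrete strategy that imitates all three would make a martingale follow a positive drift.

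*Proof of Theorem 5.* By monotonicity we may assume $\alpha_k<\alpha<1/2$.

**Step 1: scales.** Put $X=2\sqrt N\,x$, so that the output tolerance becomes $L=2N^{1/2-\alpha}$. Set
$$J=\lceil\log^2N\rceil,\qquad B=J^2\lceil L^2\rceil,\qquad T=\lfloor N/B\rfloor,\qquad S=J\sqrt B\ge L.$$
Divide time into blocks of $B$ steps, numbered from zero, and each block into $J$ equal slots. Put
$$W_i=(X^1_{(i+1)B}-X^1_{iB})/S.$$

In either model, the $W_i$ are identically distributed, and $W_i$ is independent of the history up to time $iB$. Each moment of $W_i$ is bounded uniformly in $N$, and $\mathbb P(|W_i|>1)$ is negligible. Denote its concrete and abstract laws by $\mu$ and $\tilde\mu$. Since cumulants add, these laws agree to order $k$, and their moments of degree $k+1$ differ in absolute value by
$$\kappa=cB/S^{k+1}\gtrsim L^{1-k}$$
for a constant $c>0$.

Let $c_*=1-p_k(1/2-\alpha)>0$, and fix $\eta>0$ with $(2^{k-1}+3)\eta\le c_*/2$. Define
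$$\vartheta=\kappa N^{-\eta},\qquad R_j=\vartheta^{\,1-2^{k+1-j}}\quad(2\le j\le k+1),\qquad R_1=R_2\sqrt T\,N^\eta .$$
For $2\le j\le k$, put $\theta_j=R_{j+1}^2/R_j^2=\vartheta/R_j\in(0,1)$. Put $\theta_j=0$ for all other $j$.

**Step 2: a polynomial statistic.** On polynomials of one variable and degree at most $k+1$, define $\mathcal Mf(e)=\int f(e+w)\mu(dw)$, and define $\tilde{\mathcal M}$ likewise. Both operators are invertible and preserve the leading coefficient. Choose the sign in $U_1(e)=\pm e^{k+1}$ so that $\mathcal MU_1-\tilde{\mathcal M}U_1=\kappa$.

Given numbers $a_1,\dots,a_{T-1}\in[-1,1]$, define $U_i(e)=\sum_jY_{j,i}e^j$ recursively by
$$V_i=\tilde{\mathcal M}^{-1}U_i,\qquad U_{i+1}(e)=V_i(e+a_i)-\sum_{j=2}^k\theta_jY_{j,i}e^j. \tag{11}$$
The leading coefficient never changes, so
$$\mathcal MV_i=U_i+\kappa. \tag{12}$$

Let $\psi_l=\tilde{\mathcal M}^{-1}(e^l)$. These polynomials have bounded coefficients, $\psi_1(e)=e$, and $\int\psi_l\,d\tilde\mu=0$ for $l\ge1$. Since $\tilde{\mathcal M}$ commutes with translations, (11) reads
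$$Y_{j,i+1}=(1-\theta_j)Y_{j,i}+\sum_{l>j}\binom ljY_{l,i}\,\psi_{l-j}(a_i). \tag{13}$$

**Step 3: the abstract strategy and the specification.** Let $a_i$ be the point nearest to $W_{i-1}$ in a uniform grid of $2^J$ points on $[-1,1]$. Label the grid points by strings of $J$ bits. During block $i$, for $1\le i<T$, the strategy acts as follows:

- it sets $u^2\in\{0,1\}$ in successive slots equal to the bits of $a_i$;
- it sets $u^1=Y_{1,i+1}/R_1$, clipped to $[-1,1]$.

Both inputs are determined by $W_0,\dots,W_{i-1}$. At all other times they are zero.

Outside an event of negligible probability, the abstract trace has the following properties.

(i) $|W_i|\le1$ for $0\le i<T$.

(ii) For $1\le i\le T$ and $2\le j\le k+1$,
$$|Y_{j,i}|\le N^{\eta/2}R_j,\qquad|Y_{1,i}|\le R_1,\qquad|X^2_{iB}/S-Y_{0,i}/R_1|\le3.$$

(iii) In a slot carrying bit $0$, the coordinate $X^3$ is constant. In a slot carrying bit $1$, it moves at some time more than $4L$ from its value at the start of the slot.

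Property (i) was noted in Step 1.

For (ii), the $a_i$ are independent and bounded, and $\mathbb E\psi_l(a_i)$ is negligible for $l\ge1$. Apply (5) to (13), by downward induction from $|Y_{k+1,i}|=1$. For $2\le j\le k$ this gives $|Y_{j,i}|\lesssim R_{j+1}/\sqrt{\theta_j}=R_j$. For $j=1$ and $j=0$ it gives
$$|Y_{1,i}|+\Big|Y_{0,i}-\sum_{s=1}^{i-1}Y_{1,s}a_s\Big|\lesssim R_2\sqrt T.$$
For large $N$ the left side is thus at most $R_1$. No clipping occurs, and
$$X^2_{iB}/S=R_1^{-1}\sum_{s=1}^{i}Y_{1,s}W_{s-1}.$$
The term $s=i$ contributes at most $1$, and $|W_{s-1}-a_s|\le2^{1-J}$ in the others. This proves (ii).

For (iii), split a slot into $J$ intervals of length $\lceil L^2\rceil$. By the central limit theorem, the increment of $X^1$ over each interval exceeds $8L$ in absolute value with probability bounded below. These increments are independent. So, outside a negligible event, every slot contains such an interval. In a slot carrying bit $1$, the coordinates $X^3$ and $X^1$ have the same increments, and (iii) follows.

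Properties (i)–(iii) define a Borel set of traces. By inner regularity, it has a compact subset $\mathcal A^N$ whose abstract probability tends to one.

**Step 4: an arbitrary concrete strategy.** Fix $\mathbf C$. Let $\mathcal E$ be the event that the concrete trace lies in $\mathcal A^N_\epsilon$, and let $\mathcal G_i$ be the concrete history up to time $iB$. From now on, $X$ and $W_i$ refer to the concrete trace.

Decode a slot as $1$ if $X^3$ moves more than $2L$ from its value at the start of the slot, and as $0$ otherwise. Block $i$ then yields a $\mathcal G_{i+1}$-measurable grid point $a_i$. Define $U_i,V_i$ from these points by (11), and put
$$e_i=X^1_{iB}/S-\sum_{s=1}^{i-1}a_s.$$
Then $U_i,V_i,e_i$ are $\mathcal G_i$-measurable, and $e_{i+1}+a_i=e_i+W_i$. By (11) and (12),
$$U_{i+1}(e_{i+1})=U_i(e_i)+\kappa+\zeta_i-\sum_{j=2}^k\theta_jY_{j,i}e_{i+1}^j, \tag{14}$$
where $\zeta_i=V_i(e_i+W_i)-\mathcal MV_i(e_i)$ is a martingale difference.

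On $\mathcal E$, choose a trace in $\mathcal A^N$ within the tolerance. By (iii), the decoded $a_i$ are exactly those of that trace, and hence so are the polynomials $U_i$. By (i) and (ii), on $\mathcal E$ we have
$$|e_i|\le3,\qquad\big|X^2_{iB}/S-U_i(e_i)/R_1\big|\le C\qquad(1\le i\le T).$$
Moreover, the last sum in (14) has absolute value at most $CN^{\eta/2}\vartheta\le\kappa/2$.

Let $\chi_i$ be the indicator that $|e_i|\le3$ and $|Y_{j,i}|\le R_1$ for all $j\ge1$. It is $\mathcal G_i$-measurable and equals one on $\mathcal E$. The process
$$Z_i=\frac{X^2_{iB}-X^2_B}{S}-\frac1{R_1}\sum_{s=1}^{i-1}\chi_s\zeta_s,\qquad1\le i\le T,$$
is a martingale starting at zero, whatever inputs $\mathbf C$ uses.

The variable $\zeta_s$ does not involve $Y_{0,s}$, so $|\chi_s\zeta_s|\le CR_1(1+|W_s|)^{k+1}$. Together with the Burkholder–Davis–Gundy inequality for $X^2$, this bounds every moment of the increments of $Z$, uniformly in $N$ and $\mathbf C$. Their largest absolute value $\Delta_*$ therefore satisfies $\mathbb E\Delta_*\le CN^\eta$.

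Summing (14) shows that, on $\mathcal E$,
$$Z_i\ge\frac{(i-1)\kappa}{2R_1}-C_1\qquad(1\le i\le T)$$
for a constant $C_1>0$. Let $\iota$ be the first time at which $Z_i<-C_1$, or $T$ if there is none. The variable $Z_\iota+C_1+\Delta_*$ is always nonnegative. On $\mathcal E$ it is at least
$$\frac{(T-1)\kappa}{2R_1}\ge\tfrac14\sqrt T\,\vartheta^{\,2^{k-1}}\gtrsim\Big(\frac N{L^{p_k}}\Big)^{1/2}N^{-2^{k-1}\eta}\gtrsim N^{3\eta}.$$
Optional stopping gives $\mathbb EZ_\iota=0$. By Markov's inequality, $\mathbb P(\mathcal E)\lesssim N^{-2\eta}$, uniformly in $\mathbf C$. ∎

*Proof of Corollary 6.* Refinement in both directions gives $|V_\rho(\Phi)-V_{\tilde\rho}(\Phi)|\le\epsilon+\gamma$, so the upper bound follows from Theorem 4.

For the lower bound, let $\alpha>\alpha_k$ and $\epsilon=N^{-\alpha}$. Take $\Phi(y)=(\epsilon-\operatorname{dist}(y,\mathcal A^N))^+$. Theorem 5 gives $V_{\tilde\rho}(\Phi)\ge(1-o(1))\epsilon$ and $V_\rho(\Phi)=o(\epsilon)$. ∎
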